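# Two scalar nonlinearities suffice for finite-time stability of Lur'e systems in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many scalar nonlinearities a Lur'e system needs for its state to vanish in finite time. We prove that two continuous, sector-bounded nonlinearities suffice in every dimension. It follows that every controllable and observable linear plant is globally finite-time stabilized by an autonomous output feedback made of a linear system and two scalar static functions. One of these functions is nonmonotone and depends on the plant. The settling time is finite for every solution and bounded on compact subsets of an open half-space, but we do not bound it near the origin. We also show that, with one piecewise continuous nonlinearity and at least three states, the settling time cannot tend to zero at the origin, nor even be small on neighborhoods of the last points of a single solution. Our construction has the latter property, so two is the least number of nonlinearities for which it can hold.

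## 1. Introduction

A Lur'e system is a linear system in feedback with scalar static nonlinearities [2, Ch. 7]. Its linear part cannot bring a nonzero state to the origin in finite time, so any finite-time convergence is due to the nonlinearities. Mariano, Postoyan and Zaccarian [1, Thm. 3] made this precise for a class that covers dry friction and discontinuous neural networks. They assume that the origin is globally asymptotically stable, that the matrix $CB$ is Lyapunov diagonally stable, and that each sector nonlinearity has nonzero one-sided limits at zero. They prove that the state then vanishes in finite time if and only if the output matrix $C$ is invertible. In that class, one nonlinearity is needed for each state. This raises the question of how many are needed in general.

The usual designs suggest the same count. The twisting and super-twisting algorithms [5] use two nonlinearities for two states. The homogeneous feedback of [4] and the differentiators of [6] use one signed power per state. Other finite-time designs leave the Lur'e class, since they use nonlinear functions of the whole state [7, 8], or delays and time-varying gains [9, 10]. On the negative side, a single relay cannot stabilize a loop of relative degree three or more [13]. We know of no earlier finite-time stable Lur'e systems of arbitrarily large dimension with a bounded number of nonlinearities.

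In this work, we show that two nonlinearities suffice, whatever the dimension (Theorem 2). A linear plant can therefore be finite-time stabilized by a Lur'e output feedback with two nonlinearities exactly when it is controllable and observable (Theorem 4). Finite-time stability is understood as in [1]: the origin is globally asymptotically stable, and every solution, controller states included, reaches it in finite time. These are existence results. One nonlinearity is nonmonotone and tuned to the model, and we claim no bound on the settling time near the origin.

We also give a matching lower bound. Call a solution *robustly settling* if, shortly before it reaches the origin, all nearby states also reach the origin quickly. Our systems have such solutions. With one piecewise continuous nonlinearity and at least three states, none exists (Theorem 3).

The construction draws on known ideas: deadbeat sampled-data design [11], the concatenation of controls on intervals of summable length [12], and control through impacts [16]. The difficulty is to obtain the clock, the sampler and the hold from two static functions, and to handle all initial conditions, including those of the clock.

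Section 2 fixes the notation and Section 3 states the problem. Section 4 treats asymptotic stability. The main results are stated and proved in Section 5 and applied in Section 6. Section 7 concludes.

## 2. Notation

We write $|\cdot|$ for the Euclidean and spectral norms, and $s_+:=\max\{s,0\}$. A scalar function is *piecewise continuous* if it has finitely many discontinuities in each bounded interval and finite one-sided limits. Solutions are maximal Krasovskii solutions, which are classical when the right-hand side is continuous. Uniqueness is not assumed unless stated. We use two standard facts.

- **(F1)** Suppose that all solutions starting in a compact set exist on $[0,T]$. Then solutions with nearby initial states, of the same equation or of a slightly perturbed or mollified one, are uniformly close on $[0,T]$ to solutions of that family [14, §8].
- **(F2)** If the origin is stable and attracts all solutions, then the convergence is uniform on compact sets of initial states [15, Thm. 7.12].

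## 3. Problem statement

Consider
$$\dot x=Ax-B\psi(y),\qquad y=Cx, \tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$ and $\psi(y)=(\psi_1(y_1),\dots,\psi_p(y_p))$. There is no feedthrough, so the nonlinearities cannot be nested.

**Assumption 1.** Each $\psi_i$ is piecewise continuous, $\psi_i(0)=0$, and $s\psi_i(s)\ge0$ for all $s\in\mathbb R$.

**Definition 1.**

(i) System (1) is *state finite-time stable* (SFTS) if the origin is globally asymptotically stable (GAS) and every solution is zero after a finite time.

(ii) The *settling time* $\mathcal T(\xi)\in[0,\infty]$ is the infimum of the times $T$ such that all solutions starting at $\xi$ are zero on $[T,\infty)$.

(iii) Let $x$ be a solution that is nonzero on $[0,T)$ and zero on $[T,\infty)$, with $T>0$. It *settles robustly* if, for every $\delta>0$ and all $t<T$ close enough to $T$, we have $\mathcal T\le\delta$ on a neighborhood of $x(t)$.

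Item (i) is the definition used in [1]. Item (iii) is a mild requirement. If the system is SFTS and $\mathcal T(\xi)\to0$ as $\xi\to0$, as happens for homogeneous systems [3, 4], then every nonzero solution settles robustly.

We seek SFTS systems with $p$ as small as possible. We look for them in the family
$$
\begin{aligned}
\dot\theta&=c\,\chi(w)-\psi_1(\theta),\\
\dot w&=q,\\
\dot q&=-w-2q+r\zeta-\psi_2(w)-\dot\theta,\\
\dot\zeta&=Q\zeta+bw,
\end{aligned}\tag{2}
$$
where $\theta,w,q\in\mathbb R$, $\zeta\in\mathbb R^m$, $c>0$, and
$$\psi_2(w):=w_+^{2/3}+2w_+,\qquad \chi(w):=\psi_2(w)-w=w_+^{2/3}+|w|.$$
After substituting the first equation into the third, (2) has the form (1) with $n=m+3$, $p=2$ and $y=(\theta,w)$.

One may view $w$ as the position of a ball with a soft wall at $w=0$. The state $\theta$ is a reservoir. Any motion of the ball fills it, and its discharge pushes the ball toward the wall.

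**Assumption 2.** The pair $(Q,b)$ is controllable and $(r,Q)$ is observable. Moreover, $Q^\top P+PQ=-I$ for some $P=P^\top>0$, with $|r|\le1/4$ and $|Pb|\le1/8$.

Every minimal single-input single-output triple with $Q$ Hurwitz satisfies Assumption 2 after $b$ and $r$ are scaled down. We allow $m=0$, in which case $\zeta$ is absent.

With $z:=(w,q,\zeta)$, the last three equations of (2) read
$$\dot z=Fz-g\big(\psi_2(w)+\dot\theta\big),\qquad w=hz, \tag{3}$$
where
$$F:=\begin{bmatrix}0&1&0\\-1&-2&r\\ b&0&Q\end{bmatrix},\qquad g:=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad h:=\begin{bmatrix}1&0&0\end{bmatrix}.$$
The pair $(h,F)$ is observable, because $w\equiv0$ implies $q\equiv0$, $r\zeta\equiv0$ and $\dot\zeta=Q\zeta$.

## 4. Asymptotic stability

### 4.1 A Lur'e–Postnikov estimate

We first show that stability does not depend on the shape of $\psi_1$. Define $R\ge0$ by
$$R^2:=w^2+(q+w)^2+2\zeta^\top P\zeta+2(1+c)\int_0^w\psi_2(s)\,ds .$$

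**Theorem 1.** Under Assumption 2, there exists $c\in(0,1/4]$ such that the following holds for every continuous $\psi_1$ with $\theta\psi_1(\theta)>0$ for $\theta\ne0$. The origin of (2) is GAS, and all solutions satisfy
$$R(t)+2|\theta(t)|\le 2R(t_0)+2|\theta(t_0)|,\qquad t\ge t_0. \tag{4}$$

**Proof.** Let $c\le1/4$ and $e:=q+w$. A direct computation gives
$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}R^2&=-w^2-e^2-|\zeta|^2+(1+c)we+e\,r\zeta+2\zeta^\top Pb\,w-(1+c)w\psi_2+e\psi_1\\
&\le-\tfrac14(w^2+e^2+|\zeta|^2)-(1+c)w\psi_2+R|\psi_1|.
\end{aligned}
$$
Since $\psi_2$ is nondecreasing, $w\psi_2(w)\ge\int_0^w\psi_2$. The last expression is therefore at most $-\alpha R^2+R|\psi_1|$, with $\alpha>0$ independent of $c$. Setting $J:=\int_{t_0}^t|\psi_1(\theta)|$, we obtain
$$R(t)+\alpha\int_{t_0}^tR\le R(t_0)+J. \tag{5}$$

The equation for $q$ can be written as $(1+c)\chi=\psi_1-\dot q-2w-2q+r\zeta$. Integrating it and using (5) gives $\int_{t_0}^t\chi\le C_1(R(t_0)+J)$, with $C_1$ independent of $c$ and $\psi_1$. Take $c:=\min\{1/4,1/(2C_1)\}$. Since $\frac{d}{dt}|\theta|\le c\chi-|\psi_1|$ almost everywhere, we get
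$$J\le R(t_0)+2|\theta(t_0)|-2|\theta(t)|.$$
Together with (5), this proves (4). Hence the origin is stable and all solutions are bounded.

The same inequalities show that $|z|$ and $|\psi_1(\theta)|$ are integrable on $[0,\infty)$. Both are uniformly continuous in time, so both tend to zero. Thus $(\theta,z)\to0$. ∎

This value of $c$ is fixed from now on. Constants in $O(\cdot)$ never depend on $\psi_1$.

### 4.2 Low plateaus of $\psi_1$

The next lemma says that $\theta$ cannot descend through a low plateau of $\psi_1$ until the whole of $z$ is small. It is the reason why every solution, whatever its past, eventually enters the regime that we design.

**Lemma 1.** There exists $C_2>0$ with the following property. Let $\psi_1$ be as in Theorem 1, with $\psi_1=\lambda$ on $[\beta,\beta+\lambda\tau]$, where $\lambda,\tau\in(0,1]$. Let $0<\beta'\le\beta\le\beta'+\lambda\tau$. If $\theta(0)\ge\beta+\lambda\tau$ and $t_1$ is the first time at which $\theta=\beta'$, then
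$$R(t_1)\le C_2\lambda\tau^{-m-1}.$$

**Proof.** Let $t_0$ be the first time at which $\theta=\beta$. On the plateau we have $\dot\theta\ge-\lambda$, so $\theta$ lies on the plateau throughout $[t_0-\tau,t_0]$. Hence
$$c\int_{t_0-\tau}^{t_0}\chi(w)=\theta(t_0)-\theta(t_0-\tau)+\lambda\tau\le\lambda\tau .$$
Since $|w|\le\chi$ and $\psi_2\le2\chi$, both $w$ and the input $\psi_2+\dot\theta$ of (3) have $L^1$ norm $O(\lambda\tau)$ on this interval. By variation of constants,
$$\int_0^\tau|he^{-Fs}z(t_0)|\,ds=O(\lambda\tau).$$
By observability and Taylor's formula, the left-hand side is at least a positive constant times $\tau^{m+2}|z(t_0)|$. Thus $|z(t_0)|=O(\lambda\tau^{-m-1})$.

Moreover, $\dot\theta(t_0)\le0$ gives $c\chi(w(t_0))\le\lambda$, so that $\int_0^{w(t_0)}\psi_2=O(\lambda^2)$. Therefore $R(t_0)=O(\lambda\tau^{-m-1})$. Finally, (4) gives $R(t_1)\le2R(t_0)+2\lambda\tau$. ∎

## 5. Finite-time stability

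### 5.1 Main results

**Theorem 2.** Under Assumption 2, and with $c$ as in Theorem 1, there exists a continuous function $\psi_1$, locally Lipschitz outside zero and with $\theta\psi_1(\theta)>0$ for $\theta\neq0$, such that:

(i) system (2) is SFTS;

(ii) $\mathcal T$ is bounded on every compact subset of $\{\theta>0\}$;

(iii) every solution with $\theta(0)>0$ settles robustly.

**Theorem 3.** Let $p=1$ and $n\ge3$, and let $\psi$ be piecewise continuous. Then no solution of (1) settles robustly. In particular, (1) is not SFTS in either of the following cases:

(a) $\mathcal T(\xi)\to0$ as $\xi\to0$;

(b) solutions are unique in forward time, and distinct solutions never merge outside the origin.

The two theorems give the following exact count.

**Corollary 1.** For every $n\ge3$, the least $p$ for which some system (1) satisfies Assumption 1, is SFTS and has a robustly settling solution is $p=2$.

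**Remark 1.** Theorem 2 is consistent with [1, Thm. 3]. In (2), the matrix $CB$ is singular and both nonlinearities are continuous.

To prove Theorem 2, we encode a sequence of open-loop instructions in the graph of $\psi_1$, which the state $\theta$ reads as it decreases. Section 5.2 describes the encoding. Section 5.3 builds the instructions, and Section 5.4 assembles them. Theorem 3 is proved in Section 5.5.

### 5.2 Programs and their realization

We use two kinds of instructions, both acting on $z$.

- A **push** $(v,L)$, with $v,L>0$, lets $z$ follow $\dot z=Fz+g(v-c\chi(w)-\psi_2(w))$ until $\int(v-c\chi(w))\,dt=L$. It is *regular* if it ends and $c\chi(w)<v$ holds up to and including its end.
- A **wait** $\bar w\ne0$ lets $z$ follow $\dot z=Fz-g\psi_2(w)$ until $w=\bar w$. It is *regular* if $w/\bar w>1$ initially and $\bar w$ is reached with $q\neq0$.

A *program* is a finite list of instructions. A *run* executes them in order, with any choice of solutions. A program is *regular* on a set $\mathcal K$ if all its instructions are regular along all runs from $\mathcal K$. Its *length* is the sum of its numbers $L$. Its *force* is the supremum of its numbers $v$ and of $c\chi(w)$ along these runs.

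A push corresponds to a plateau of $\psi_1$. A wait corresponds to a narrow notch, in which $\theta$ is trapped until $\chi(w)$ has decreased enough.

More precisely, consider a program of force less than $H$ that ends with a push $(\lambda,L_0)$. Let $H'\in[\lambda,H]$ and $\mu>0$. We allot adjacent cells of the $\theta$-axis to the instructions, from top to bottom. Each cell consists of a core and two margins of width $\mu$.

- For a push $(v,L)$, the core has length $L$ and $\psi_1=v$ on it.
- For a wait $\bar w$, the core is a point at which $\psi_1=c\chi(\bar w)$.
- On the margins, $\psi_1$ is affine. It equals $H$ at the ends of the cells, except at the bottom of the last cell, where it equals $H'$.

We call this piecewise affine, positive function the *profile* of the program.

**Lemma 2.** Suppose that the program is regular on a compact set $\mathcal K$ and that its runs last at most $T$. For all small $\mu$, every solution of (2) that starts at the top of the profile with $z(0)\in\mathcal K$ reaches the bottom by time $2T$.

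**Proof.** Take $\mu_i\to0$ and any corresponding solutions $(\theta_i,z_i)$. We show, cell by cell and along subsequences, that they leave each cell through its bottom, and that the crossing times and the states $z_i$ converge to those of a run. This proves the lemma by contradiction.

While $\theta_i$ is in a cell, $\psi_1\le H$, and $\psi_2$ has linear growth. The $z_i$ are therefore uniformly bounded and uniformly Lipschitz on bounded time intervals. Suppose that their values at the entrance of a cell converge to the corresponding state of a run, and reset time to zero there.

*Push $(v,L)$.* At the entrance, $c\chi(w_i)$ is below $v$ by a fixed amount, while $\psi_1\ge v$ in the cell. The upper margin is thus crossed in time $O(\mu_i)$. In the core, $z_i$ solves the push equation. Continue it as a solution of that equation after it leaves the core. A subsequence converges to a solution along which the push is regular. For large $i$, $\theta_i$ therefore decreases through the core and leaves it at times converging to the end of the push. The lower margin is again crossed in time $O(\mu_i)$.

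*Wait $\bar w$.* Let $s_i$ be the exit time from the cell, truncated at $2T$, and suppose that $s_i\to s_*$. By (3),
$$\tfrac d{dt}(z_i+g\theta_i)=Fz_i-g\psi_2(w_i),$$
and $\theta_i$ varies by at most $2\mu_i$. So $z_i$ converges to the solution of the wait equation. Let $s_e$ be the end of this wait.

The solution can return to the top of the cell only when $c\chi\ge H$. It can first reach the core only when $\chi\le\chi(\bar w)$. Neither condition holds in the limit before $s_e$, so $s_*\ge s_e$.

Just after $s_e$, the limit satisfies $\chi<\chi(\bar w)$. If $s_*>s_e$, then $\dot\theta_i$ would be below a negative constant on a fixed time interval, which is impossible in a cell of width $2\mu_i$. Hence $s_*=s_e$. The exit is through the bottom, because $c\chi<H$. ∎

### 5.3 Three elementary programs

All objects in this subsection depend on a large integer $k$. We set
$$\eta:=2^{-k},\qquad\tau:=k^{-2}.$$
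We write $X=\tilde O(Y)$ if $|X|\le k^NY$ for some $N$ independent of $k$. A program is *small* if its length and force are $\tilde O(\eta^{1/7})$.

Each lemma below concerns a given set of initial states of size $\tilde O(\eta)$. It holds for all large $k$, uniformly over all runs from that set.

The first program throws the ball into the wall and catches it on its way back. It resets $(w,q)$ and gives $\zeta$ a positive impulse.

**Lemma 3 (bounce).** Fix $N$. Let $a$ and $-w_0$ belong to $[k^{-N}\eta,k^N\eta]$, and let $|q_0|\le k^N\eta$. There is a small regular program, of duration $\tilde O(\eta^{1/7})$, whose runs end at
$$\big(w_0,\ q_0,\ \zeta(0)+ab\big)+\tilde O(\eta^{8/7}).$$
The estimates are uniform in $a,w_0,q_0$.

**Proof.** We first define a limit motion in a time variable $s$. Start from $(W,V)=(0,1)$ and follow
$$W'=V,\qquad V'=4-(1+c)W_+^{2/3}$$
until $W=4$. Note that $V'>0$ as long as $W\le5$. Let $L_*:=\int(4-cW^{2/3})\,ds$ over this phase. Then follow $W'=V$, $V'=-W^{2/3}$ until $W=0$, resetting $V$ to zero when $W$ descends through $3$ and again when it descends through $2$. Let $I_*:=\int W\,ds>0$ over the whole motion.

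Define $\varepsilon$ by $I_*\varepsilon^7=a$. Then $\varepsilon^7$ and $\eta$ agree up to powers of $k$. Set
$$w=\varepsilon^6W,\qquad q=\varepsilon^5V,\qquad t=\varepsilon s .$$
Initially, $W=\tilde O(\varepsilon)$ and $V=\tilde O(\varepsilon^2)$. In Steps 1–3 below, $W$, $V$ and $s$ remain bounded, so that $\zeta=\tilde O(\varepsilon^7)$ throughout. A wait in the region $w>0$ then obeys
$$W'=V,\qquad V'=-W^{2/3}-2\varepsilon V-3\varepsilon^2W+\tilde O(\varepsilon^3), \tag{6}$$
where the last term is $\varepsilon^{-4}r\zeta$.

For bounded $j>0$, call the push $(\varepsilon,\varepsilon^5j)$ a *kick by $j$*. Since $\chi=O(\varepsilon^4)$, a kick is regular and lasts $O(\varepsilon^4)$ in the time $t$. It maps $(W,V)$ to $(W,V+j)+O(\varepsilon^3)$.

*Step 1: throw.* Kick by $1$, and then apply the push $(4\varepsilon^4,\varepsilon^5L_*)$. During this push $V\ge1/2$, so we may use $W$ as the independent variable. The equations for $V$, for $s$ and for the scaled length consumed are then Lipschitz in $V$. They differ by $\tilde O(\varepsilon)$ from those of the limit motion. By Gronwall's lemma, the push is regular and ends within $\tilde O(\varepsilon)$ of the end of the first limit phase.

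Next, wait until $W=3$. Equation (6) is a regular perturbation of the limit equation in this region. The wait therefore ends with $V=-V_3+\tilde O(\varepsilon)$, where $V_3>0$ is a constant.

*Step 2: two stops.* Consider (6) without its last term. For $j\in\{2,3\}$, let $S_j(V,\varepsilon)$ be the velocity at which its solution from $(j,V)$ reaches $W=j-1$. This function is smooth near $(0,0)$. Conservation of energy shows that $S_j(V,0)^2-V^2$ is constant. Hence
$$S_j(V,\varepsilon)=S_j(0,\varepsilon)+O(V^2+\varepsilon|V|). \tag{7}$$

Kick by $V_3$, which leaves $V=\tilde O(\varepsilon)$, and wait until $W=2$. By (7), this wait ends with $V=S_3(0,\varepsilon)+\tilde O(\varepsilon^2)$. Then kick by $-S_3(0,\varepsilon)$, which leaves $V=\tilde O(\varepsilon^2)$.

*Step 3: descent.* Wait until $W=\varepsilon^3$. By (7), the level $W=1$ is crossed with $V=S_2(0,\varepsilon)+\tilde O(\varepsilon^3)$. Below this level, $V$ is negative and bounded away from zero, so we may again use $W$ as the independent variable. Gronwall's lemma shows that the wait ends with
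$$w=\varepsilon^9,\qquad q=-q_*+\tilde O(\varepsilon^8).$$
Here $q_*$ does not depend on the run, and $q_*/\varepsilon^5$ has a positive limit.

Over Steps 1–3, we have $\int W\,ds=I_*+\tilde O(\varepsilon)$. Hence $\zeta$ has changed by $ab+\tilde O(\varepsilon^8)$.

*Step 4: catch.* Apply the push
$$v:=\frac{q_*^2}{2|w_0|},\qquad L:=q_*+q_0+2w_0 .$$
Here $v$ agrees with $\varepsilon^3$ up to powers of $k$. As long as $2w_0\le w\le2\varepsilon^9$ and $|q|\le2q_*$, we have $\chi=O(\varepsilon^6)$ and $\dot q=v+O(\varepsilon^5)$. The push is then regular and lasts $(q_*/v)(1+\tilde O(\varepsilon^2))=\tilde O(\varepsilon^2)$. During the push,
$$q(t)=-q_*+vt+\tilde O(\varepsilon^7),\qquad w(t)=\varepsilon^9-q_*t+\tfrac12vt^2+t\,\tilde O(\varepsilon^7).$$
These formulas show that the assumed bounds persist until the end of the push, and that the final position is $w_0+\tilde O(\varepsilon^9)$.

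Finally,
$$\tfrac d{dt}(q+2w)=(v-c\chi)+O(\varepsilon^6),$$
so $q+2w$ increases by $L+\tilde O(\varepsilon^8)$. The final velocity is thus $q_0+\tilde O(\varepsilon^8)$. The change of $\zeta$ in this step is $\tilde O(\varepsilon^9)$.

The whole program has force $O(\varepsilon)$, length $O(\varepsilon^5)$ and duration $O(\varepsilon)$. ∎

For the rest of this subsection, let $m\ge1$. Bounces give $\zeta$ positive impulses, and flights in the region $w<0$ give it negative ones. Alternating the two emulates an arbitrary input.

**Lemma 4 (steering).** Fix $M>0$ and let $d\in\mathbb R^m$ be $\tilde O(\eta)$. There is a small regular program, of duration at most $2\tau$, whose runs end with $z=\tilde O(\eta)$ and
$$|\zeta-e^{Q\tau}\zeta(0)-d|\le k^{-M}\eta .$$

**Proof.** The controllability Gramian $G_\tau$ of $(Q,b)$ is analytic in $\tau$ and invertible for $\tau>0$. Hence $G_\tau^{-1}=\tilde O(1)$. The input
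$$u(t):=b^\top e^{Q^\top(\tau-t)}G_\tau^{-1}d$$
steers the solution of $\dot\xi=Q\xi+bu$ from $\zeta(0)$ to $e^{Q\tau}\zeta(0)+d$ in time $\tau$. Choose $\Lambda=k^{N}\eta$ that bounds $|u|$, $|\dot u|$ and $|\xi|$. Let $\Delta:=k^{-N'}$, with an integer $N'>N+M+3$.

For $j=0,\dots,\tau/\Delta-1$, apply Lemma 3 with
$$a=\Delta\big(u(j\Delta)+\tfrac32\Lambda\big),\qquad w_0=-2\Lambda,\qquad q_0=\Lambda/\Delta,$$
and then wait until $w=-\Lambda$.

During this wait, $\dot z=Fz$. Provided that $|\zeta|\le2\Lambda$, we have $q=(\Lambda/\Delta)(1+O(\Delta))$. The wait is therefore regular, it lasts $\Delta+O(\Delta^2)$, and along it
$$\int w\,dt=-\tfrac32\Lambda\Delta+O(\Lambda\Delta^2).$$
The bounce and the wait together map $\zeta$ to
$$\zeta+\Delta\big(Q\zeta+bu(j\Delta)\big)+O(\Lambda\Delta^2).$$
This is an Euler step for $\xi$. The accumulated error is $O(\Lambda\Delta)$, which is below $k^{-M}\eta$ and also justifies the bound $|\zeta|\le2\Lambda$. The number of steps is a power of $k$, so the program is small and has the stated duration. ∎

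The last program supplies the feedback. Define $\ell\in\mathbb R^m$ by
$$r\ell=1,\qquad re^{-jQ\tau}\ell=0\quad(1\le j\le m-1).$$
Equivalently, $\tau^{-j}r(I-e^{-Q\tau})^j\ell=\tau^{-j}$ for $0\le j\le m-1$. The rows on the left converge to $rQ^j$ as $\tau\to0$. By observability, $\ell$ is well defined for large $k$, and
$$\tau^{m-1}\ell\to\ell_0,\qquad\text{where } rQ^j\ell_0=0\ \ (j<m-1),\quad rQ^{m-1}\ell_0=1. \tag{8}$$

The vector $\ell$ is a deadbeat observer gain:
$$\big((I-\ell r)e^{Q\tau}\big)^m=0. \tag{9}$$
Indeed, let $\mathcal V_j:=\bigcap_{0\le i<j}\ker re^{-iQ\tau}$. The matrix $(I-\ell r)e^{Q\tau}$ maps $\mathcal V_j$ into $\mathcal V_{j+1}$ for $j<m$, while $\mathcal V_0=\mathbb R^m$ and $\mathcal V_m=\{0\}$.

**Lemma 5 (projection).** Fix $M>0$ and let $D:=k^{2m^2}\eta$. There exist vectors $\zeta^-,\zeta^+=\tilde O(\eta)$, depending only on $M$ and $k$, with the following property. For initial states with $|\zeta(0)-\zeta^-|\le D$, there is a small regular program, of duration at most $\tau$, whose runs end with $z=\tilde O(\eta)$ and
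$$\big|\zeta-\zeta^+-(I-\ell r)(\zeta(0)-\zeta^-)\big|\le k^{-M}\eta .$$

**Proof.** The matrix $\tilde Q:=Q+br$ is Hurwitz, since $\tilde Q^\top P+P\tilde Q<0$ by Assumption 2. Hence $d_0:=\det(-\tilde Q)>0$. By (8), we have $r\tilde Q^j\ell_0=rQ^j\ell_0$ for $j<m$. The Cayley–Hamilton theorem then gives
$$r\tilde Q^{-1}\ell_0=-1/d_0<0 .$$

Let $\Delta:=k^{-N}$ and $\sigma:=D/\Delta^2$, where $N$ is large and depends only on $M$ and $m$. Set
$$\zeta^*:=\sigma\tilde Q^{-1}\ell,\qquad w^*:=r\zeta^*,\qquad z^*:=(w^*,0,\zeta^*).$$
Then $Fz^*=\sigma(0,0,\ell)$. By (8), $w^*\le-\sigma/(2d_0)$ for large $k$.

Let $\zeta^-:=\zeta^*-\eta b$ and $\tilde\zeta:=\zeta(0)-\zeta^-$. Apply Lemma 3 with $a=\eta$, $w_0=w^*$ and $q_0=0$. In a subsequent wait, and as long as $w<0$,
$$z(t)=\bar z(t)+e^{Ft}(0,0,\tilde\zeta)+\tilde O(\eta^{8/7}),\qquad \bar z(t):=z^*+\sigma\int_0^te^{Fs}(0,0,\ell)\,ds .$$
We wait until $w=\bar w:=h\bar z(\Delta)$, and we let $\zeta^+$ be the $\zeta$-component of $\bar z(\Delta)$.

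For every vector $\xi$, we have $he^{Ft}(0,0,\xi)=\frac12t^2r\xi+O(t^3|\xi|)$. Since $\Delta|\ell|\to0$, it follows that
$$\bar w=w^*+\tfrac16\sigma\Delta^3(1+o(1))<0 .$$
It also follows that $w<\bar w$ on $[0,\Delta/2]$, and that
$$
\begin{aligned}
q(t)&=\tfrac12\sigma t^2\big(1+O(\Delta|\ell|)\big)\qquad\text{on }[\Delta/2,2\Delta],\\
w(\Delta)-\bar w&=\tfrac12\Delta^2\big(r\tilde\zeta+O(\Delta D)\big).
\end{aligned}
$$
The wait is therefore regular. It ends at a time $t_e=\Delta+O(\Delta^2)$ that satisfies
$$\sigma(t_e-\Delta)=-r\tilde\zeta+O(\Delta|\ell|D).$$
Consequently,
$$\zeta(t_e)=\zeta^++\sigma(t_e-\Delta)\ell+\tilde\zeta+O(\Delta|\ell|D)=\zeta^++(I-\ell r)\tilde\zeta+O(\Delta|\ell|^2D).$$
By (8), $|\ell|=O(k^{2m-2})$. The error is thus below $k^{-M}\eta$ when $N$ is large enough. ∎

### 5.4 Proof of Theorem 2

**One stage.** Write $\eta_k,\tau_k$ for $\eta,\tau$, and set
$$\lambda_k:=\eta_k\tau_k^{m+2},\qquad \mathcal K_k:=\{z:R\le\eta_k\},\qquad M:=2m^2+2m+7 .$$
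The states in $\mathcal K_k$ have size $O(\eta_k)$. We define a program $\Pi_k$ on $\mathcal K_k$ as follows. If $m=0$, only item 3 is used.

1. Apply $m$ times a steering followed by a projection. Use $d=\zeta^-$ in the first steering and $d=\zeta^--e^{Q\tau_k}\zeta^+$ in the others.
2. Apply one more steering, with $d=-e^{Q\tau_k}\zeta^+$.
3. Apply a bounce with $a=-w_0=\lambda_k\tau_k$ and $q_0=0$, followed by the push $(\lambda_k,\lambda_k\tau_k)$.

Let $\tilde\zeta_0:=\zeta(0)$, and let $\tilde\zeta_j$ be the value of $\zeta-\zeta^+$ after the $j$-th projection. Lemmas 4 and 5 give
$$\tilde\zeta_{j}=(I-\ell r)e^{Q\tau_k}\tilde\zeta_{j-1}+O(|\ell|k^{-M}\eta_k).$$
Since $|\ell|=O(k^{2m-2})$, the deviation from $\zeta^-$ before each projection is below $D$, as Lemma 5 requires. By (9), after item 2,
$$|\zeta|=O(k^{2m^2-M}\eta_k)\le\lambda_k\tau_k .$$

The last push thus starts with $z=O(\lambda_k\tau_k)$ and $w=-\lambda_k\tau_k(1+o(1))$. For a time $2\tau_k$, we keep $z=O(\lambda_k\tau_k)$ and $w<0$, so $c\chi\le\lambda_k/2$. This push is therefore regular and lasts at most $2\tau_k$.

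In summary, for large $k$, the program $\Pi_k$ is small and regular on $\mathcal K_k$, and it lasts at most $(3m+5)\tau_k$.

**The function $\psi_1$.** Let $H_k:=\eta_k^{1/8}$. Choose $k_0$ so large that, for all $k\ge k_0$, the above holds, the force of $\Pi_k$ is less than $H_k$, $\lambda_k\le H_{k+1}$, and $C_2\tau_k\le1/2$.

Take the profile of $\Pi_k$ with $H=H_k$ and $H'=H_{k+1}$. Choose $\mu\le\lambda_k\tau_k$ small enough for Lemma 2 to apply and for the total width to be $\tilde O(\eta_k^{1/7})$. These widths are summable. We can therefore place the $k$-th profile on an interval $[\theta_{k+1},\theta_k]$, with $\theta_k\downarrow0$. Complete the definition by
$$\psi_1(\theta):=H_{k_0}\quad(\theta\ge\theta_{k_0}),\qquad \psi_1(\theta):=-\sqrt{|\theta|}\quad(\theta\le0).$$
The profiles match at their endpoints, and $0<\psi_1\le H_k$ on $[\theta_{k+1},\theta_k]$. So $\psi_1$ has the stated regularity and sign. By Theorem 1, the origin is GAS.

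The following two facts hold for every $k\ge k_0$.

- **(A)** If $\theta\ge\theta_k$ at some time, then $\theta$ later reaches $\theta_{k+1}$, and $z\in\mathcal K_{k+1}$ when it first does so.
- **(B)** If $\theta=\theta_k$ and $z\in\mathcal K_k$ at some time, then the state is zero after a further time $T_k:=2(3m+5)\sum_{j\ge k}j^{-2}$.

For (A), the level is reached because of GAS. Lemma 1, applied to the core of the last push of $\Pi_k$, then gives
$$R\le C_2\lambda_k\tau_k^{-m-1}=C_2\tau_k\eta_k\le\eta_{k+1}.$$
For (B), Lemma 2 and (A) show inductively that the solution visits $\{\theta_j\}\times\mathcal K_j$ for every $j\geq k$ within time $T_k$. It therefore reaches the origin by that time, and it stays there by stability.

**Item (i).** If $\theta>0$ at some time, then $\theta\ge\theta_k$ at that time for some $k$. The solution reaches the origin in finite time by (A) and (B).

Otherwise, $\theta\le0$ at all times, so $\dot\theta\ge\sqrt{|\theta|}$ and $\theta$ is identically zero after a finite time. From then on, $\chi(w)\equiv0$, so $w\equiv0$. The input of (3) vanishes, and observability gives $z\equiv0$.

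**Item (ii).** A compact subset of $\{\theta>0\}$ lies in $\{\theta\ge\theta_k\}$ for some $k$. By (F2), its solutions reach $\theta_{k+1}$ within a common time. Facts (A) and (B) then bound $\mathcal T$.

**Item (iii).** Let $x$ be a solution with $\theta(0)>0$. For large $k$, let $t_k$ be the first time at which $\theta=\theta_k$. These times increase to the time $T$ at which $x$ reaches the origin, and $\theta>0$ on $[0,T)$.

Given $\delta>0$, take $k$ large with $T_k\le\delta/2$, and let $t\in[t_k,T)$. Every solution starting at $x(t)$ continues a solution that starts in $\{\theta_k\}\times\mathcal K_k$. By (B), it is zero at time $\delta/2$.

Choose $j\ge k$ with $\theta_j<\theta(t)$. By (F1), all solutions starting near $x(t)$ have $\theta>\theta_j$ initially and $\theta<\theta_{j+1}$ at time $\delta/2$. By (A) and (B), they are zero from time $\delta$ on. ∎

### 5.5 Proof of Theorem 3

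Suppose that a solution settles robustly. In this subsection, $\zeta,Q,b,r$ refer to a normal form of (1), not to (2).

**Step 1: degenerate cases.** Suppose that $CB=0$, and let $\mathcal B$ be a closed ball on which $\mathcal T\le\delta$. Mollify $\psi$. The resulting vector field has divergence $\operatorname{tr}A$, so its flow at time $\delta$ multiplies volumes by $e^{\delta\operatorname{tr}A}$. By (F1), the image of $\mathcal B$ shrinks to the origin as the mollification is removed. This is a contradiction.

Hence $CB\ne0$. In suitable coordinates $(y,\zeta)\in\mathbb R\times\mathbb R^{n-1}$, system (1) reads
$$\dot y=r\zeta-f(y),\qquad\dot\zeta=Q\zeta+by,$$
where $f$ is piecewise continuous. Choose $y_0>0$ such that $f$ is continuous on $0<|y|\le y_0$.

If $(Q,b)$ is not controllable, then $\{\mathcal T<\infty\}$ lies in a proper subspace. If $r=0$, this set meets each hyperplane $\{y=\text{const}\}$ in at most one point. In both cases it has empty interior, which is a contradiction.

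Thus the analytic function $K(t):=-re^{-Qt}b$ is not identically zero. Since $n-1\ge2$, there are linearly independent row vectors $\ell_1,\ell_2$ with $\ell_1b=\ell_2b=1$. Fix $\delta>0$ so small that:

- $K$ has no zero in $(0,\delta]$, and $\delta^2\max_{[0,\delta]}|K|<1$;
- $\ell_ie^{-Qt}b>0$ on $[0,\delta]$ for $i=1,2$;
- either $2\delta\max_{[0,\delta]}|K'|<|K(0)|$, or $K(0)=0$ and $K'$ has no zero in $(0,\delta]$.

**Step 2: the final approach is monotone.** Consider any solution that first reaches the origin at a time $T>0$. For $0\le s\le\min\{T,\delta\}$, put $Y(s):=y(T-s)$. Then
$$\zeta(T-s)=-\int_0^se^{-Q(s-\sigma)}bY(\sigma)\,d\sigma,\qquad Y'=f(Y)-\omega, \tag{10}$$
where $\omega(s):=\int_0^sK(s-\sigma)Y(\sigma)\,d\sigma$. The second equation holds almost everywhere on the set where $Y$ is a continuity point of $f$, and $Y'=0$ almost everywhere on the complement.

Suppose that $Y(s_a)=Y(s_b)$ with $s_a<s_b$. Multiplying by $Y'$ and integrating over $[s_a,s_b]$ removes the term in $f$. This gives $\|Y'\|_{L^2}\le\|\omega\|_{L^2}$ on that interval, and hence
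$$\int_{s_a}^{s_b}|Y'|\le\delta^2\max_{[0,\delta]}|K|\,\max_{[0,s_b]}|Y| .$$
For $s>0$, the number $Y_m:=\max_{[0,s]}|Y|$ is positive, by (10) and the definition of $T$. The last inequality excludes an excursion of $|Y|$ from $Y_m/2$ up to $Y_m$ and back. Therefore
$$|Y(s)|>\tfrac12\max_{[0,s]}|Y|>0. \tag{11}$$
In particular, $Y$ has a constant sign. Changing $x$ into $-x$ if necessary, we take it positive.

By (11) and the choice of $\delta$, the derivative
$$\omega'(s)=K(0)Y(s)+\int_0^sK'(s-\sigma)Y(\sigma)\,d\sigma$$
has a constant strict sign. So $\omega$ is strictly monotone.

We claim that, if $Y(s_0)\le y_0/2$ and $Y'(s_0)>0$, then $Y$ is strictly increasing on $[0,s_0]$. By (11), $Y$ is $C^1$ on $(0,s_0]$. At two visits $s<s'$ to the same level,
$$Y'(s')-Y'(s)=\omega(s)-\omega(s')\neq0. \tag{12}$$

- Suppose that $\omega$ decreases. The first visit to each level has $Y'\ge0$. By (12), so does every visit.
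- Suppose that $\omega$ increases. A visit with $Y'>0$ must then be the first visit to its level. Otherwise, the preceding visit would have $Y'\le0$, contrary to (12). In particular, $Y(s_0)$ is the maximum of $Y$ on $[0,s_0]$. Any decrease before $s_0$ would force a later revisit with $Y'>0$, which is impossible.

In both cases, $Y$ is nondecreasing. By (12), it is not constant on any interval. This proves the claim.

**Step 3: final approaches are ordered.** Along the robustly settling solution, there are arbitrarily small $s>0$ with $Y'(s)>0$. Hence there are a level $\bar y\in(0,y_0/2]$ and a nonempty open set $U\subset\mathbb R^{n-1}$ such that
$$\mathcal T(\bar y,\zeta)\le\delta\quad\text{and}\quad f(\bar y)-r\zeta>0\qquad\text{for all }\zeta\in U .$$

Take $\zeta_1,\zeta_2\in U$ and a solution from each point $(\bar y,\zeta_i)$. By Step 2, the corresponding functions $Y_i$ have continuous increasing inverses $\sigma_i:[0,\bar y]\to[0,\delta]$, with $\sigma_i(0)=0$. By Fubini's theorem, the value of $\omega$ along the $i$-th solution at the level $y$ is
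$$\omega_i(y)=\int_0^y\kappa\big(\sigma_i(y)-\sigma_i(\nu)\big)\,d\nu,\qquad\kappa(t):=\int_0^tK .$$
The function $\kappa$ is strictly monotone on $[0,\delta]$.

Let $E:=\sigma_1-\sigma_2$. Suppose that $E$ attains a positive maximum, or a negative minimum, at some $y\in(0,\bar y)$. Then $E(y)-E(\nu)$ has one sign for $\nu\le y$, and it is nonzero for $\nu$ near $0$. Hence $\omega_1(y)\ne\omega_2(y)$.

On an interval of levels around $y$, one of the two nonnegative speeds $f-\omega_i$ thus strictly exceeds the other. Say that the second is larger. Then $\sigma_2$ is $C^1$ there, and
$$\tfrac d{ds}E(Y_1(s))=1-\frac{f-\omega_1}{f-\omega_2}>0 .$$
So $E$ is strictly monotone near $y$, which is a contradiction.

Since $E(0)=0$, it follows that $E(\bar y)$ is the maximum or the minimum of $E$. In other words, $E(\bar y)-E(\nu)$ has one sign for all $\nu\in[0,\bar y]$. Now (10) gives
$$\ell_j\zeta_i=-\int_0^{\bar y}\kappa_j\big(\sigma_i(\bar y)-\sigma_i(\nu)\big)\,d\nu,\qquad \kappa_j(t):=\int_0^t\ell_je^{-Qs}b\,ds,$$
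and both $\kappa_1$ and $\kappa_2$ are increasing. Therefore
$$\ell_1(\zeta_1-\zeta_2)\cdot\ell_2(\zeta_1-\zeta_2)\ge0\qquad\text{for all }\zeta_1,\zeta_2\in U .$$
This is impossible, because $U$ is open and $\ell_1,\ell_2$ are independent. So no solution settles robustly.

**Step 4: cases (a) and (b).** Suppose that (1) is SFTS. In case (a), every nonzero solution settles robustly, which we have just excluded.

In case (b), the solutions form a continuous semiflow $\phi_t$, and $\mathcal T$ is finite and lower semicontinuous. By Baire's theorem, $\mathcal T$ has a point of continuity $\xi\ne0$. For $t<\mathcal T(\xi)$, the map $\phi_t$ is continuous and injective near $\xi$, hence open by invariance of domain. Since $\mathcal T\circ\phi_t=\mathcal T-t$ near $\xi$, the function $\mathcal T$ is continuous at $\phi_t(\xi)$. The solution from $\xi$ then settles robustly, which is again a contradiction. ∎

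## 6. Applications

### 6.1 Output feedback stabilization of linear plants

Consider a plant of order $n_p$, with any number of inputs and outputs,
$$\dot\xi=A_p\xi+B_pu_p,\qquad y_p=C_p\xi,$$
and controllers of Lur'e type,
$$\dot x_c=A_cx_c+B_cy_p+E_c\psi(C_cx_c),\qquad u_p=K_cx_c. \tag{13}$$

**Theorem 4.** The following statements are equivalent.

(i) The plant is controllable and observable.

(ii) Some controller (13) satisfying Assumption 1 makes the closed loop SFTS.

(iii) Some controller (13) of order $n_p+3$, with two continuous scalar nonlinearities satisfying Assumption 1, makes the closed loop SFTS.

**Proof.** Clearly, (iii) implies (ii). Suppose that (ii) holds. An uncontrollable mode evolves linearly, so it cannot vanish in finite time. A nonzero unobservable state gives a solution with $x_c\equiv0$ that never reaches the origin. Hence (i) holds.

Suppose now that (i) holds. Choose $K_p$ and $L_p$ such that the $2n_p$ eigenvalues of $A_p+B_pK_p$ and $A_p+L_pC_p$ are real, negative and distinct. Set
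$$u_p=K_p\hat\xi+b_1w,\qquad\dot{\hat\xi}=(A_p+B_pK_p+L_pC_p)\hat\xi-L_py_p+b_2w .$$
With $\zeta:=(\xi,\hat\xi)$, we obtain $\dot\zeta=Q\zeta+bw$, where $b=(B_pb_1,b_2)$ and $Q$ has the chosen eigenvalues. The controller has access to $r\zeta:=r_1y_p+r_2\hat\xi$.

Suppose that a left eigenvector $(\alpha_1,\alpha_2)$ of $Q$ annihilates $b$ for all $b_1,b_2$. Then $\alpha_2=0$ and $\alpha_1B_p=0$, and $\alpha_1$ is a left eigenvector of $A_p$. This contradicts controllability. Likewise, by observability, no right eigenvector of $Q$ is annihilated by $r$ for all $r_1,r_2$.

The eigenvalues are simple, so a generic choice of $b_1,b_2,r_1,r_2$ makes $(Q,b,r)$ minimal. Scaling these vectors down ensures Assumption 2. Adding the states $(\theta,w,q)$ of (2) to the controller and applying Theorem 2 proves (iii). ∎

If this controller is initialized with a fixed value $\theta(0)>0$, then Theorem 2(ii) bounds the settling time on every bounded set of the other initial states.

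### 6.2 Homogeneous systems with fewer powers than states

The function $\psi_1$ of Theorem 2 is intricate. The count $p=n$ can also be beaten with ordinary signed powers $\lceil s\rfloor^\alpha:=|s|^\alpha\operatorname{sign}s$, although we then obtain only $p<2\sqrt n$.

**Proposition 1.** For every integer $N\ge1$, there is an SFTS system (1) with $n=N^2+N$ and $p=2N$ whose nonlinearities are signed powers, and for which $\mathcal T(\xi)\to0$ as $\xi\to0$.

**Proof.** Let $s^n+\sum_{l=1}^na_ls^{n-l}$ be a Hurwitz polynomial, and let $0\le\kappa\le1/N$. For $1\le i,j\le N$, set
$$X_i:=\lceil\xi_i\rfloor^{1/(1+\kappa)},\qquad U_j:=\lceil\upsilon_j\rfloor^{1/(1+N\kappa)},\qquad U_{N+1}:=0 .$$
Consider
$$\dot\xi_1=U_1-\sum_{i=1}^Na_iX_i,\qquad\dot\xi_i=X_{i-1}\ \ (i\ge2),\qquad\upsilon_j^{(N)}=U_{j+1}-\sum_{i=1}^Na_{jN+i}X_i .$$
For $\kappa=0$, this system is linear and has the chosen characteristic polynomial. By (F1), there are $T>0$ and $\kappa>0$ such that all solutions from the closed unit ball $\mathbb B$ stay in a bounded set on $[0,T]$ and lie in $\frac12\mathbb B$ at time $T$.

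We now use the homogeneity argument of [4]. The system is homogeneous of degree $-\kappa$, with weight $1+\kappa$ for $\xi_i$ and weight $1+(N-l)\kappa$ for $\upsilon_j^{(l)}$, $0\le l<N$. Let $\Gamma$ be the associated dilation with ratio $\rho:=2^{-1/2}$. All weights lie in $[1,2]$, so $\frac12\mathbb B\subset\Gamma\mathbb B$. Hence, for every integer $j$, solutions pass from $\Gamma^j\mathbb B$ to $\Gamma^{j+1}\mathbb B$ in time $\rho^{j\kappa}T$, while staying in the image under $\Gamma^j$ of a fixed bounded set. Summing these times proves the claim. ∎

## 7. Conclusion

The number of nonlinearities needed for state finite-time stability of a Lur'e system does not grow with its dimension. Two continuous sector nonlinearities suffice, and they can stabilize any controllable and observable linear plant by output feedback. From dimension three on, a single piecewise continuous nonlinearity cannot produce a robustly settling solution.

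Three questions remain open. The first is whether a bounded number of nonlinearities can give a settling time that tends to zero at the origin; Proposition 1 achieves this with fewer than $2\sqrt n$ when $n=N^2+N$. The second is whether the nonlinearities can all be taken monotone while their number stays bounded. The third is whether a system with one nonlinearity and $n\ge3$ can be SFTS without any robustly settling solution. By Theorem 3, this would require solutions that branch, or that merge away from the origin.
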